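# One Telescoping Sum Proves the Convergence Theorem for Well-Tempered Metadynamics

Claude

*Autonomous unpublished manuscript*

Dama, Parrinello, and Voth showed that well-tempered metadynamics reaches its intended end state if the shape of the bias stays in a compact set, the fixed-bias dynamics satisfies two mixing conditions, and the hills obey certain design constraints. Their proof rests on a general theorem that replaces a stochastic iteration by a differential equation. This Letter gives a self-contained proof under their hypotheses, in which the only probabilistic step is to take the expectation of one telescoping sum. For symmetric hills their positivity constraint can be dropped, and the shape of the bias has a single nonrandom limit even when the hills cannot resolve every detail. For asymmetric hills that constraint needs a nondegeneracy clause, without which the conclusion is false.

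---

Metadynamics [1] drives a simulation out of metastable states by depositing repulsive hills at the values of the collective variables (CVs) that it visits. In well-tempered metadynamics (WTMetaD) [2] the hills shrink as the bias grows, and the free energy is read from the bias that remains. Dama, Parrinello, and Voth [3] justified this reading for hills of finite width deposited at finite intervals, assuming a stable bias, adequate mixing, and suitably designed hills. They introduce an auxiliary time scale, invoke Theorem 6.6.1 of Kushner and Yin [4] to obtain a limiting ordinary differential equation (ODE), and study that ODE with a Lyapunov function. Most of the work lies inside the cited theorem, which is formulated for finite-dimensional iterates and uses martingale estimates and compactness of interpolated paths.

Later analyses address parts of this setting. Fort *et al.* [5] prove both stability and convergence for a variant with a discrete CV and Metropolis sampling. Dai and Liu [6] treat the related Wang-Landau scheme as stochastic gradient descent. Badanin and Rogacheva [7] study Gaussian hills on a continuous CV and need no compactness assumption in the periodic case, but their convergence theorems concern the ODE rather than the stochastic iteration.

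This Letter proves the theorem of Ref. [3] directly from the update rule. A nonnegative quantity $D_n$ measures how far the $n$th bias is from stationarity. A telescoping sum shows that $\sum D_n/n$ is finite, and since $D_n$ changes by only $O(1/n)$ per step, it tends to zero. No auxiliary time scale, ODE, or martingale convergence theorem is needed.

The ingredients have precedents. The splitting of the bias, the $1/n$ estimate, and the relative entropy come from Ref. [3]. The correction for correlated samples is the perturbed test function, or Poisson equation, device [4,8], used here in expectation as by Karimi *et al.* [9]. The passage from a finite sum to a vanishing summand is familiar in optimization [10]. The functional used for symmetric hills is that of Fisher's fundamental theorem of natural selection [11], which Ref. [7] applies to the metadynamics ODE. Everything needed is proved below, beginning with the hill heights, continuing with the end states, and finishing with the telescoping sum.

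The WTMetaD rule is

$$V_{n+1}(s)=V_n(s)+G(s,s_{n+1})\,e^{-V_n(s_{n+1})/\Delta T},\tag{1}$$

where $G(\cdot,s')$ is the hill deposited at $s'$, $0<\Delta T<\infty$, and $V_0$ is fixed. The CV space may be continuous or discrete, and its finite volume is normalized to $\int ds=1$. A bias $V$ has a level $\bar V=\int V$ and a driving part $\tilde V=V-\bar V$. Given the history through step $n$, the full system state $x_{n+1}$ is drawn from a law depending only on $x_n$ and $\tilde V_n$, and $s_{n+1}$ is its CV value.

Biases belong to a normed space of functions with $\|V\|\ge\|V\|_\infty$; the norm may also control derivatives. The space contains the constants, the hills, and the hill averages $Gp(s)=\int G(s,s')p(s')\,ds'$. Two of its members that agree almost everywhere are equal, as holds for continuous functions or for step functions on fixed cells. All maps are taken to be measurable. As in Ref. [3], the hills are bounded and each adds a definite amount of bias:

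$$\sup_{s'}\|G(\cdot,s')\|<\infty,\qquad \inf_{s'}\int G(s,s')\,ds>0.\tag{2}$$

Let $F$ be the free energy at temperature $T$, finite and with $e^{-F/T}$ integrable. The equilibrium CV density under a fixed bias is $\pi_V\propto e^{-(F+V)/T}$, and the tempering-reweighted density is

$$p_V\propto e^{-V/\Delta T}\pi_V\propto e^{-F/T-\alpha V},\qquad \alpha=\frac1T+\frac1{\Delta T}.\tag{3}$$

Call a positive probability density $p$ *balanced* if $Gp$ is constant. Fix a bounded set $K$ of driving biases containing $\tilde V_0$, and call a run *stable* if its driving biases remain in a compact subset of $K$. Reference [3] assumes that runs are stable.

The theorem is as follows. *Assume Eq. (2) and the two mixing conditions of Ref. [3], stated for $K$ in Eq. (14) below. Assume also that either*

*(i) $G(s,s')=G(s',s)$, or*

*(ii) a balanced density exists, and $\int\mu\,G\mu\ge0$ whenever $\int\mu=0$, with equality only if $G\mu$ is constant.*

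*Then, on almost every stable run, $p_V$ is balanced for every limit point $V$ of $\tilde V_n$, so that $p_{V_n}$ approaches the set of balanced densities in $L^1$. If there is only one balanced density $p_c$, then*

$$\tilde V_n\to-\alpha^{-1}\left(F/T+\ln p_c\right)+\mathrm{const}\tag{4}$$

*in norm. In case (i), $\tilde V_n$ converges to a nonrandom limit however many balanced densities there are.*

Reference [3] asks for a balanced density and a positive semidefinite $G$. If that term includes symmetry, case (i) covers it. If it does not, case (ii) covers it apart from the final clause, which an example below shows cannot be omitted. For $p_c=1$, Eq. (4) is the familiar limit $-F/(1+T/\Delta T)+\mathrm{const}$.

The proof begins with the hill heights. Let $\sigma\le\infty$ be the first $n$ with $\tilde V_n\notin K$. Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive, nonrandom, and independent of $n$. Put $y_n=e^{\bar V_n/\Delta T}$. Integrating Eq. (1) gives $y_{n+1}=y_ne^{z_n/y_n}$, where

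$$z_n=\frac{e^{-\tilde V_n(s_{n+1})/\Delta T}}{\Delta T}\int G(s,s_{n+1})\,ds$$

lies between two positive constants for $n<\sigma$. Since $t\le e^t-1\le te^t$ for $t\ge0$,

$$z_n\le y_{n+1}-y_n\le z_ne^{z_n/y_0}.\tag{5}$$

Thus $y_n/(n+1)$ also lies between positive constants. In terms of the rescaled height $w_n(s)=(n+1)e^{-V_n(s)/\Delta T}$, it follows for $1\le n<\sigma$ that

$$c\le w_n\le C,\qquad \|V_{n+1}-V_n\|\le \frac Cn,\qquad \|w_n-w_{n-1}\|_\infty\le \frac Cn.\tag{6}$$

The second bound follows from the first and Eq. (1). The third holds because $\ln(w_n/w_{n-1})=\ln(1+1/n)-(V_n-V_{n-1})/\Delta T$.

Now let $L(V)$ be a functional that is unchanged by adding constants to $V$ and whose derivative in the direction $u$ is $-\int g_Vu$. Suppose that $V\mapsto g_V$ is bounded and Lipschitz from the supremum norm to $L^1$. Define its *dissipation*, the rate at which the average hill lowers it, by

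$$D(V)=\int g_V\,Gp_V,\qquad D_n=D(V_n).\tag{7}$$

The one probabilistic fact needed is a sum rule, proved at the end of this Letter. *Under Eqs. (2) and (14), if $D\ge0$ then*

$$E\sum_{1\le n<\sigma}\frac{D_n}{n}<\infty.\tag{8}$$

To use it, note that the derivative of $p_V$ in the direction $u$ is

$$-\alpha\,p_V\Big(u-\int p_Vu\Big),\tag{9}$$

whose $L^1$ norm is at most $2\alpha\|u\|_\infty$. Hence $p_V$ is Lipschitz in $L^1$, $Gp_V$ is bounded and Lipschitz in the supremum norm, and $D$ is Lipschitz. On a run with $\sigma=\infty$, Eq. (6) therefore gives

$$|D_{n+1}^2-D_n^2|\le C\,\frac{D_n+D_{n+1}}{n}.\tag{10}$$

By Eq. (8) the right side is almost surely summable, so $D_n$ converges. Its limit is zero, because otherwise $\sum D_n/n$ would diverge. Thus on almost every stable run, $D(V)=0$ at every limit point $V$ of $\tilde V_n$.

It remains to choose $L$ so that $D\ge0$, with equality only when $p_V$ is balanced. Compactness then shows that $p_{V_n}$ approaches the balanced densities. If there is only one, Eq. (3) leaves only one possible limit point, which proves Eq. (4).

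For symmetric hills take $L=(2\alpha)^{-1}\int p_V\,Gp_V$. Symmetry and Eq. (9) give $g_V=p_V\,(Gp_V-\int p_V\,Gp_V)$, which is bounded and Lipschitz, and

$$D(V)=\int p_V\Big(Gp_V-\int p_V\,Gp_V\Big)^2.\tag{11}$$

This is a variance, and it vanishes exactly when $p_V$ is balanced.

To see that the limit is unique in this case, let $V$ and $W$ be limit points, from the same run or from different runs, with $p_V$ and $p_W$ balanced. The constants $Gp_V$ and $Gp_W$ coincide, since both equal $\int p_V\,Gp_W$. By symmetry, $p_V-p_W$ then integrates to zero against every hill, as it does against constants. But $V-W$ is a uniform limit of linear combinations of hills and constants, so

$$0=-\alpha\int(p_V-p_W)(V-W)=\int(p_V-p_W)\ln\frac{p_V}{p_W}.$$

The last integrand is positive wherever $p_V\ne p_W$. Hence $p_V=p_W$ and $V=W$, which completes case (i). In particular, the indefinite fluctuation that Ref. [3] allows for hills of limited resolution does not occur when they are symmetric.

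The standard example is a Gaussian on a periodic interval. The uniform density is balanced, and it is the only balanced density if no Fourier coefficient of the hill vanishes. For a Gaussian summed over periodic images, all coefficients are positive. The minimum image Gaussian of Ref. [3] is not positive semidefinite [12], but case (i) still applies to its stable runs. Each of its coefficients is analytic in the width and positive for small widths, so Eq. (4) holds with $p_c=1$ for all but countably many widths. At the exceptional widths some Fourier mode is absent from every hill and cannot be learned at all.

Hills adapted to geometry or to boundaries need not be symmetric. In case (ii), fix any one balanced density $p_c$ and take

$$L=\int p_cV+\alpha^{-1}\ln\int e^{-F/T-\alpha V},$$

which is the relative entropy of Ref. [3] up to a factor and an additive constant (see also Ref. [13]). Then $g_V=p_V-p_c$. Because $Gp_c$ is constant and $\int g_V=0$,

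$$D(V)=\int(p_V-p_c)\,G(p_V-p_c).\tag{12}$$

By hypothesis this is nonnegative and vanishes only if $p_V$ is balanced, which completes case (ii).

Without the final clause of (ii), the argument still gives $D_n\to0$, but the bias can miss its target. Take three equally weighted CV states $s=0,1,2$, a nonconstant $F$, $V_0=0$, and

$$G(s,s')=h\{1+\sin[2\pi(s-s')/3]\},\qquad 0<h\le1.$$

This is the rock-paper-scissors game [11]. Draw each $s_{n+1}$ directly from $\pi_{V_n}$, so that mixing is perfect. Here $\int\mu\,G\mu=h(\int\mu)^2\ge0$, and only the uniform density is balanced, yet Eq. (12) vanishes identically. For small fixed $\eta>0$, the set $K$ of driving biases with $|L-L(0)|\le\eta$ is compact and excludes the target, which is the unique minimizer of $L$.

By Eq. (5), the hills deposited up to time $\sigma$ have sizes $O(h/(1+hn))$, whose squares sum to $O(h)$. The first-order changes in $L$ have conditional mean zero and so are uncorrelated, while the second-order changes sum to $O(h)$. Hence $E\{[L(V_{\min(\sigma,N)})-L(0)]^2\}=O(h)$ uniformly in $N$, and Chebyshev's inequality gives $\Pr(\sigma<\infty)=O(h)$. For small $h$, most runs are stable and never approach the target.

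The theorem also holds for the globally tempered and hybrid schemes of Ref. [3]. Replace the height $e^{-V_n(s)/\Delta T}$, in Eq. (1) and in $w_n$, by

$$\omega[\tilde V_n]\,e^{-[\bar V_n+\kappa\tilde V_n(s)]/\Delta T},$$

where $\kappa\ge0$ and $\ln\omega$ is Lipschitz on $K$. Global tempering is $\kappa=0$. Define $p_V\propto e^{-F/T-\alpha V}$ with $\alpha=1/T+\kappa/\Delta T$. Then $z_n$ still lies between positive constants, $\ln w_n$ still changes by $O(1/n)$ per step, and $w_n\pi_{V_n}$ is still proportional to $p_{V_n}$. No other property of the tempering is used above or below.

Only the sum rule remains, and it is here that the dynamics enters. For a bounded function $f$ of the CV, let $P_V^jf(x)$ be its expected value after $j$ deposition intervals, starting from system state $x$ with the bias frozen at $V$. The accumulated departure from equilibrium is

$$R_n(x,V)f=\sum_{m>n}\frac1m\Big[P_V^{m-n}f(x)-\int f\pi_V\Big],\tag{13}$$

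which depends on $V$ only through $\tilde V$. The series is understood to converge with partial sums bounded in $x$, so it can be averaged term by term. The mixing conditions are

$$
\begin{aligned}
|R_n(x,V)f|&\le\frac Cn\,\|f\|_\infty,\\
|R_n(x,V)f-R_n(x,W)f|&\le\frac Cn\,\|f\|_\infty\|V-W\|,
\end{aligned}\tag{14}
$$

for $n\ge1$ and for the states $x$ and driving biases $V,W\in K$ that the simulation can visit. These are Eqs. (16) and (17) of Ref. [3] integrated against $f$, with the derivative bound written as a Lipschitz bound.

Fix $1\le n<\sigma$, write $L_n=L(V_n)$, and set

$$f_n(s')=w_n(s')\int g_{V_n}(s)\,G(s,s')\,ds.$$

By Eq. (6), $\|f_n\|_\infty\le C$ and $\|f_n-f_{n-1}\|_\infty\le C/n$. Since $g_V$ is Lipschitz, a first-order expansion shows that one hill lowers $L$ by

$$L_n-L_{n+1}=\frac{f_n(s_{n+1})}{n+1}+O(n^{-2}).\tag{15}$$

Since $w_n\pi_{V_n}$ is proportional to $p_{V_n}$, the equilibrium average of $f_n$ is

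$$\int f_n\pi_{V_n}=D_n\int w_n\pi_{V_n}\ge cD_n.\tag{16}$$

To compare this with the actual average, evaluate Eq. (13) just before and just after the system moves, keeping the bias fixed:

$$A_n=R_n(x_n,V_n)f_n,\qquad B_n=R_{n+1}(x_{n+1},V_n)f_n.$$

Let $E_n$ denote expectation given the history through step $n$. Separating the term $m=n+1$ in Eq. (13) and applying the Markov property to the rest gives

$$A_n=\frac{E_nf_n(s_{n+1})-\int f_n\pi_{V_n}}{n+1}+E_nB_n.$$

Together with Eqs. (15) and (16), this yields

$$\frac{cD_n}{n+1}\le E_n\big[L_n-L_{n+1}+B_n-A_n\big]+\frac C{n^2}.\tag{17}$$

Sum over $1\le n<\nu=\min(\sigma,N)$ and take expectations. The conditioning drops out, because the event $n<\nu$ is determined by the history through step $n$. The sum is empty if $\nu=1$, and otherwise the bracketed terms add up to

$$L_1-L_\nu-A_1+B_{\nu-1}+\sum_{n=1}^{\nu-2}(B_n-A_{n+1}).\tag{18}$$

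The first two terms are bounded, since $L$ is Lipschitz and $\tilde V_\nu$ is at most one step from $K$. The next two are bounded by the first mixing condition. In the remaining sum $n+1<\sigma$, and

$$B_n-A_{n+1}=\big[R_{n+1}(x_{n+1},V_n)-R_{n+1}(x_{n+1},V_{n+1})\big]f_n+R_{n+1}(x_{n+1},V_{n+1})(f_n-f_{n+1}).$$

Both $\tilde V_n$ and $f_n$ change by $O(1/n)$, so Eq. (14) makes each term $O(n^{-2})$. Thus Eq. (18) is bounded by a constant independent of $N$. Letting $N\to\infty$ proves Eq. (8) by monotone convergence, and with it the theorem.

Each hypothesis has a distinct role in this proof. Boundedness fixes the $1/n$ decay of the hills, mixing makes the sum telescope up to a summable error, the design of the hills gives the dissipation its sign, and compactness supplies limit points. The dimension of bias space never enters. As in Ref. [3], stability is assumed rather than derived, and no time to convergence is guaranteed. Under the same stability, mixing, and boundedness conditions, a new hill design can be validated by finding one functional $L$ of the kind above whose dissipation is nonnegative and vanishes only at the desired end states.

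---

[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).

[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).

[3] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).

[4] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. (Springer, New York, 2003).

[5] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, J. Stat. Phys. **171**, 220 (2018); arXiv:1610.09194.

[6] C. Dai and J. S. Liu, Phys. Rev. E **101**, 033301 (2020); arXiv:1907.11985.

[7] A. Badanin and O. Rogacheva, arXiv:2609.01934; arXiv:2611.36619.

[8] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, Berlin, 1990).

[9] B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai, in *Proceedings of the 32nd Conference on Learning Theory* (2019); arXiv:1902.00629.

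[10] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, Math. Program. **81**, 23 (1998).

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, Cambridge, 1998).

[12] N. Da Costa, C. Mostajeran, and J.-P. Ortega, arXiv:2302.10623.

[13] O. Valsson and M. Parrinello, Phys. Rev. Lett. **113**, 090601 (2014).
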